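# Pools That Add: Limits of Meet-in-the-Middle Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decoding in non-adaptive group testing. Given a pooling design and its results, how quickly can one compute each patient's posterior probability of infection? The meet-in-the-middle decoder of Abraham et al. handles any design by enumerating the roughly $n^k$ sets of at most $k$ infected patients. We prove conditional lower bounds for outcomes drawn from the testing model itself.

Our main construction uses $O(\log n)$ tests, for fixed $k\ge3$, that identify $k$ infected patients while revealing little beyond the sum of their random labels. Suppose that the expected number of infections is constant, and that a decoder's failure probability is a constant below the limiting probability of $k$ infections. Under the average-case $k$-SUM hypothesis, its running time then has exponent at least $\lceil k/2\rceil$, with perfect or noisy tests. Enumeration can thus be improved to its square root at best.

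We then turn to any sufficiently small constant prevalence $p$, with perfect tests, pools of size $O(1/p)$ and $O(1)$ pools per patient. If noisy 3-XOR is exponentially hard, approximating the posteriors within a factor of two takes time $2^{\Omega(np)}$ on some such designs. This is optimal up to the constant in the exponent.

## 1 Introduction

Pooling saves tests, but the results must then be turned into individual diagnoses. Abraham et al. [1] argue that a laboratory can afford to spend computation on this step. Their meet-in-the-middle (MITM) decoder accepts any design and sums over all sets of at most $k$ infected patients, where $k$ is chosen so that more infections are unlikely. For fixed $k$ there are $\Theta(n^k)$ such sets. We ask how much of this work a decoder for general designs can avoid.

**Known Algorithms.** Exact posteriors can be computed in time exponential in the number of tests [2]. For perfect tests, time exponential in the number of positive tests suffices [3]. Perfect tests also allow pruning, because everyone in a negative pool is healthy.

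**Known Obstacles.** Explaining an arbitrary outcome with $k$ infections is a set cover problem, whose worst-case complexity is well understood [4, 5]. However, the hard outcomes may almost never occur. For random outcomes on standard random designs, there are lower bounds against low-degree polynomials, for a detection problem [6], and against certain Markov chains [7]. We know of no earlier reduction from a standard average-case problem to decoding perfect group tests. The difficulty is that a reduction cannot choose the outcome. It must reproduce all the negative tests, and these give away information about individual patients.

**Pools That Add.** We construct pools whose results reveal the sum of the infected patients' labels and very little else (Theorem 2). This gives an $n^{\lceil k/2\rceil-\delta}$ lower bound, for every $\delta>0$, under the average-case $k$-SUM hypothesis (Theorem 3). The construction uses Behrend's sphere argument [8] in the manner of Alon, Moitra and Sudakov [9], who decompose nearly complete graphs into large induced matchings. Splitting numbers into digits and guessing the carries is a standard step in $k$-SUM reductions [10].

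**Practical Constraints.** The pools above are very large, whereas [1] limits both pool size and sample reuse. Our second construction keeps both bounded at any sufficiently small fixed prevalence. For perfect tests it gives an exponential lower bound, assuming that noisy 3-XOR is exponentially hard (Theorem 4). It protects a leaky encoding by secret sharing, a standard cryptographic idea; the closest work we know is on additive randomized encodings [11, 12]. The additional problem here is that the secret has independent entries, so a group of patients meant to hold one value may contain no infection, or several.

## 2 Preliminaries

Appendix A lists the notation, and Appendix B contains the proofs. Logarithms are in base two, and "w.h.p." means with probability $1-o(1)$.

**Notations and Reminders.** Each of $n$ patients is infected independently with probability $p$. The set $S$ of infected patients is the *secret*. A *design* $\mathcal D$ is a list of $m$ pools, chosen independently of $S$.

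A pool meeting $S$ tests positive with probability $\mathrm{tpr}$, and any other pool tests negative with probability $\mathrm{tnr}$. The results $T$ are independent given $S$ and $\mathcal D$. We fix $\mathrm{tpr}+\mathrm{tnr}>1$, which includes perfect tests, and take all model parameters rational.

**Decoders.** A decoder receives $\mathcal D$ and $T$, and estimates $\Pr[i\in S\mid\mathcal D,T]$ for every $i$. Its running time includes any preprocessing of $\mathcal D$.

Given a tolerance $\varepsilon$, MITM takes the least $k$ with $\Pr[|S|>k]<\varepsilon$ and enumerates $A(\varepsilon)=\sum_{j\le k}\binom nj$ secrets. Theorem 5 of [1] bounds its error on outcome $t$ by $4\varepsilon/\Pr[T=t]$.

**Hardness Hypotheses.** The first is the average-case $k$-SUM conjecture (see [13]), in its modular form with $k$ lists.

> **Hypothesis A.** Fix $k\ge3$ and $\gamma>0$, and let $N$ range over powers of two. Draw $k$ lists of $N$ elements and one target, all independent and uniform in $\mathbb Z_{N^k}$. No randomized algorithm running in time $O(N^{\lceil k/2\rceil-\gamma})$ finds one element per list summing to the target, with probability bounded away from zero for all large $N$.

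The second is an exponential-time search version of the sparse noisy parity assumption of [14].

> **Hypothesis B.** For every positive integer $C$ there is $\gamma>0$ with the following property. Draw $x$ uniformly from $\{0,1\}^\nu$, and draw $C\nu$ independent uniform ordered triples of distinct indices. Reveal each triple and the XOR of its three bits, flipped independently with probability $1/4$. Any randomized algorithm running in time $2^{\gamma\nu}$ finds a vector within Hamming distance $\nu/10$ of $x$ with probability $o(1)$.

## 3 Decoding Arbitrary Outcomes

We first record that the literal guarantee of [1] leaves no room for a better exponent. This is a routine consequence of known lower bounds under the Strong Exponential Time Hypothesis (SETH).

**Theorem 1.** *Assume SETH, and fix $k\ge2$ and $\delta\in(0,1)$. Take perfect tests, $p=n^{-k-3}$ and $\varepsilon=(np)^{k+1}$, so that $A(\varepsilon)=\Theta(n^k)$. For some constant $c$, no deterministic decoder running in time $O(n^{k-\delta})$ has error at most $4\varepsilon/\Pr[T=t]$ on all possible outcomes of all designs with at most $c\log n$ tests.*

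**Remarks.** At this prevalence, declaring everybody healthy is correct w.h.p. Theorem 1 therefore does not rule out a fast decoder that works on nearly all outcomes. The rest of the paper addresses such decoders.

## 4 Adding with Pools

Divide $n=BN$ patients into $B\ge k$ blocks of size $N=2^\ell$. Call a secret *spread* if it consists of $k$ patients in distinct blocks.

Suppose that each patient has a vector $v(i)$, and that we want to reveal $z=\sum_{i\in S}v(i)$. A negative pool can certify one condition on each infected patient. It can therefore certify that short linear fingerprints of their vectors add up to the fingerprint of a candidate $u$. Ordinarily, many wrong candidates would pass such a check, and each would leak more information. We avoid this by using the fact that $z$ lies close to a sphere.

**Fingerprints.** Let $L=2^w$ and $d\ge kL$, and draw the vectors uniformly from $\{0,\dots,L-1\}^d$. Put $W=\lceil d^{2/3}\rceil$ and define the shell

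$$U=\Big\{u\in\{0,\dots,kL-1\}^d:\ \big|\|u\|^2-\mathbb E\|z\|^2\big|\le W/2\Big\}.$$

Choose a prime $q\in(d,2d]$. Let $V$ be a $W\times d$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes, so that any $W$ columns are independent. For $u\in U$, define the additive map

$$\varphi_u(v)=\big(\langle u,v\rangle,\ Vv\bmod q\big)\in\mathbb Z\times\mathbb F_q^W.$$

Patients' fingerprints lie in $\mathcal F=\{0,\dots,dkL^2\}\times\mathbb F_q^W$. For fixed $k$ and $L$, we have $\log|\mathcal F|=o(d)$.

**Encoding.** A *gadget* has one pool for each choice of

- a candidate $u\in U$,
- a set $J$ of $k$ blocks, and
- values $(y_j)_{j\in J}$ in $\mathcal F$ with $\sum_jy_j=\varphi_u(u)$.

This pool contains everybody except the patients $i$ who lie in a block $j\in J$ and satisfy $\varphi_u(v(i))=y_j$. We will see that if $S$ is spread and $z\in U$, exactly one pool misses $S$, and its candidate is $z$.

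The *sum design* gives each patient an independent uniform label $a(i)\in\{0,\dots,L^{rd}-1\}$. Cut its base-$L$ digits into $r$ vectors of length $d$, and build one gadget for each of these $r$ positions. Test every gadget pool $R$ times. Also test each whole block $\ell$ times.

**Theorem 2.** *Fix $B\ge k\ge3$, $\delta\in(0,1)$ and the test characteristics. There are constants $w,d,R$ and $r=O(\log n)$, hence $m=O(\log n)$, such that the following hold w.h.p. for a uniformly random spread secret $S$.*

1. *From the labels and $T$, one can recover $S$ in time $O(n^{\lceil k/2\rceil+\delta})$.*
2. *From the set of infected blocks and $\sum_{i\in S}a(i)\bmod N^k$ alone, one can list $O(n^{\delta/2})$ vectors, one of which is the noiseless outcome. This takes polylogarithmic time per vector.*

Theorem 2 needs no hardness hypothesis. To apply it, say that a decoder *fails* if some estimate has additive error at least $1/3$. Probabilities are over the design, the secret, the test noise and the decoder's coins.

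**Theorem 3.** *Assume Hypothesis A. Fix $\mu>0$, $k\ge3$, $\delta\in(0,1)$, the test characteristics, and*

$$0<\varepsilon<e^{-\mu}\mu^k/k!.$$

*Let $p=\mu/n$. For a sufficiently large constant $B$, no decoder running in time $O(n^{\lceil k/2\rceil-\delta})$ fails with probability at most $\varepsilon$ on the sum design for all large $n=B2^\ell$.*

**Remarks.** Restricting the posterior to $|S|\le k$ changes each marginal by at most $\Pr[|S|>k\mid\mathcal D,T]$. By Markov's inequality, enumeration with exact likelihoods fails with probability at most $3\Pr[|S|>k]$.

When $k+1\ge4\mu$, the limit of this bound is below $e^{-\mu}\mu^k/k!$. For $\varepsilon$ between these two values, enumeration achieves exponent $k$, and no decoder for general designs achieves an exponent below $\lceil k/2\rceil$. By part 1 of Theorem 2, recovering spread secrets on these designs is essentially no harder than that.

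**Illustrative values.** Take $\mu=0.1$, the expected number of infections for $n=100$ and $p=10^{-3}$ in [1], and let $n$ grow. At failure probability $10^{-4}$, the best exponent lies between 2 and 3. At $10^{-9}$, it lies between 3 and 6.

## 5 Decoding at Scale with Bounded Pools

We now fix $p$. The construction uses constants $C,\eta,s,\Delta$, chosen in the proof independently of $p$.

**Windows.** Each patient carries a *symbol* consisting of one *hidden bit* and $\Delta$ *ports*. A port has $s-1$ share bits and two noise bits. Let $\Omega$ be the set of symbols, and assume $p\le p_0:=\eta/|\Omega|$.

A *cell* has $\lfloor\eta/(|\Omega|p)\rfloor$ patients with each symbol. Its size $\kappa$ satisfies $\eta/2\le\kappa p\le\eta$. A *window* consists of $h=\lceil2/\eta^2\rceil$ cells. We call it

- *proper* if it contains exactly one infected patient;
- *silent* if at least two of its cells contain an infection;
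- *bad* otherwise.

A proper window holds a uniformly random symbol, that of its infected patient. Silent windows will switch off the constraints that involve them. Bad windows can leak information, but they are much rarer than proper ones.

**Encoding.** Let $\rho$ be the probability that a window is proper. For an integer $\nu$, take $\omega=\lceil(1+\eta)\nu/\rho\rceil$ disjoint windows, so that $n=\omega h\kappa$.

Draw $\lceil C\omega^3/(2\nu^2)\rceil$ independent uniform ordered triples of distinct windows, called *edges*. The $j$-th edge at a window uses port $j$. Drop any edge that would need a port beyond $\Delta$.

For a retained edge, the *contribution* of a patient is their hidden bit. In the edge's first window, it is additionally XORed with the product of the port's two noise bits. Extend the port's $s-1$ share bits to $s$ *shares* whose XOR is the contribution.

For each retained edge, form one pool for every choice of a position $j\le s$, a cell in each of the three windows, and three bits of odd parity, one per window. The pool contains all three windows, except for the patients in the chosen cells whose $j$-th share equals their window's chosen bit. Finally, test every cell. This is the *parity design*.

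**Theorem 4.** *Assume Hypothesis B. There are constants $p_0,c,G>0$ such that, for every fixed $p\in(0,p_0]$ and perfect tests, the parity design has the following properties as $\nu\to\infty$.*

1. *It has at most $Gnp$ pools, each of size at most $G/p$, and each patient is in at most $G$ pools.*
2. *Any decoder running in time $2^{cnp}$ estimates all the posterior marginals within a factor of two with probability $o(1)$.*

**Remarks.** Any design satisfying part 1 can be decoded exactly in time $2^{Gnp}\,\mathrm{poly}(n)$, by dynamic programming over the set of pools hit [2]. The order of the exponent is therefore optimal.

Part 2 also holds for additive error $p/2$. Patients in negative pools have posterior zero. Every other patient has posterior at least $p$, since adding that patient to a consistent secret keeps it consistent.

## 6 Conclusion & Future Work

Under the stated hypotheses, decoding general designs remains expensive even when tests are perfect and outcomes follow the model. With a constant expected number of infections, MITM's enumeration can be reduced to its square root at best. At small constant prevalence, bounding pool size and sample reuse does not give subexponential decoding.

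The gap between the exponents $\lceil k/2\rceil$ and $k$ remains open. In particular, we do not know whether every design with perfect tests admits a square-root decoder on random outcomes. Our results also leave open the complexity of the random Bloom arrays of [1].

## 7 Broader Impact

Our designs are built to be hard and have enormous constants. They do not suggest that current laboratory protocols are hard to decode. They indicate that a much faster decoder must use properties of the design beyond those assumed here.

## A List of Notations

- $n,m,p$: number of patients, number of tests, prevalence.
- $S,\mathcal D,T$: secret, design, results.
- $B$ and $N=2^\ell$: number and size of blocks.
- $L=2^w$, $d$, $r$: digit base, digits per gadget, number of gadgets.
- $U,\varphi_u,\mathcal F$: shell, fingerprint map, fingerprint range.
- $\kappa,h,\omega$: patients per cell, cells per window, number of windows.
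- $s,\Delta$: shares per port, ports per symbol.
- $\rho,\nu$: probability of a proper window, number of 3-XOR variables.

## B Proofs

In all reductions, we stop the decoder when it exceeds its time bound.

### B.1 Theorem 1

We use the following consequence of SETH, usually stated for $k$ orthogonal vectors [4, 5]. For some $c'=c'(k,\delta)$, no $O(N^{k-\delta})$-time algorithm decides whether $k$ families, each of $N$ subsets of a universe of size $c'\log N$, contain a cover with one set from each family.

Make each set a patient, so that $n=kN$. Form one pool per universe element, containing the sets that cover it, and one pool per family. Let $t$ be all positive. A consistent secret has at least $k$ members, with equality exactly for the required covers. We have $\Pr[|S|>k]<\varepsilon=p^k/n^2\le\Pr[|S|\ge k]$, which gives $A(\varepsilon)=\Theta(n^k)$.

Suppose a cover exists. Then $\Pr[T=t]\ge p^k/2$, so the decoder's error is at most $8/n^2$. A patient in no such cover has posterior at most $2/n^2$, while every family contains a patient with posterior at least $1/n$. For large $n$, the highest estimate in the first family therefore belongs to a member of a cover.

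Replace that family by $N$ copies of this set, and repeat with the next family. After $k$ calls, check whether the selected sets cover the universe. This decides the instance. ∎

### B.2 Theorem 2

**Lemma 1.** *Let $S$ be spread, with vector sum $z$ in a gadget. The gadget's noiseless outcome is determined by the infected blocks and the $k$ infected vectors. If $z\in U$, exactly one pool misses $S$: the one indexed by $z$, the infected blocks and the fingerprints $\varphi_z(v(i))$ for $i\in S$.*

*Proof.* The pool $(u,J,y)$ misses $S$ exactly when $J$ is the set of infected blocks and each $y_j$ is the fingerprint under $\varphi_u$ of the infected patient in block $j$. This proves the first claim.

By additivity, such a pool exists for $u$ exactly when $\varphi_u(z)=\varphi_u(u)$, and it is then unique. If $z\in U$, the candidate $u=z$ qualifies. Any qualifying $u\in U$ satisfies $\langle u,z\rangle=\|u\|^2$, so

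$$\|z-u\|^2=\|z\|^2-\|u\|^2\le W.$$

The integer vector $z-u$ therefore has at most $W$ nonzero entries. It lies in the kernel of $V$ modulo $q$, so it vanishes modulo $q$. Its entries have absolute value below $kL\le d<q$, and hence $u=z$. ∎

**Parameters.** Put $\beta=\delta/(12k^2)<1/100$, and choose $w$ with $\log k\le\beta w$. The quantity $\|z\|^2$ is a sum of $d$ independent variables in $[0,(kL)^2]$. Chebyshev's inequality gives

$$\Pr[z\notin U]\le(kL)^4d^{-1/3}.$$

Write $b=dw$ for the number of label bits per gadget. Choose $d\ge kL$ so large that

$$\Pr[z\notin U]\le\beta/2,\qquad |\mathcal F|^k\le2^{\beta b}.$$

Note that $\beta b\ge1$. Set $r=\lceil(1+10\beta)k\ell/b\rceil$.

Read each repeated pool by comparing its fraction of positive results with the midpoint of $1-\mathrm{tnr}$ and $\mathrm{tpr}$. A gadget has a constant number of pools. We can therefore choose a constant $R$ so that the entire gadget is read correctly with probability at least $1-\beta/2$. All block pools are read correctly w.h.p.

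**Recovery.** Let $z_g(S)$ be the vector sum in gadget $g$. Let $\hat z_g$ be the candidate of the first pool read as negative, or zero if there is none. By Lemma 1, $\Pr[\hat z_g\ne z_g(S)]\le\beta$.

Given $S$, the gadgets are independent. Thus, w.h.p., at most $2\beta r$ readings are wrong and at most $\beta r$ sums lie outside $U$.

Any other $k$-set $S'$ contains a patient outside $S$. Hence $\Pr[z_g(S')=z_g(S)]\le2^{-b}$, independently over $g$. The probability that some such $S'$ agrees with $S$ on at least $(1-4\beta)r$ gadgets is at most

$$n^k\,2^r\,2^{-(1-4\beta)rb}\le B^k\,2^{k\ell-(1-5\beta)(1+10\beta)k\ell}=o(1).$$

So w.h.p. $S$ is the only spread secret whose sums match the readings on at least $(1-2\beta)r$ gadgets.

To find it, try every set of $k$ blocks and every set of at least $(1-2\beta)r$ gadgets. Split the blocks into two halves, list the partial sums for each half, and sort to find a match. Each trial takes time $N^{\lceil k/2\rceil}\mathrm{polylog}\,N$. There are $O(2^r)=O(N^{2\beta k})$ trials. This proves part 1.

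**Listing the Outcome.** Enumerate the following data.

1. The integer $\sum_{i\in S}a(i)$. Given its residue modulo $N^k$, there are at most $k2^{rb-k\ell}$ choices.
2. The carries in the base-$L$ addition of the $k$ labels. Each lies in $\{0,\dots,k-1\}$, giving $k^{rd}\le2^{\beta rb}$ choices. Together with item 1, they determine every $z_g(S)$.
3. For each gadget whose sum is in $U$, the $k$ fingerprints. This gives at most $2^{\beta rb}$ choices in total.
4. For each remaining gadget, the $k$ infected vectors. We only consider cases with at most $\beta r$ such gadgets, giving at most $2^{k\beta rb}$ choices.

By Lemma 1, the correct data and the infected blocks determine the whole noiseless outcome. For inconsistent or excluded data, output an arbitrary vector. Since $rb\le(1+10\beta)k\ell+b$, the list has size at most

$$k\,2^{rb-k\ell+(k+2)\beta rb}=O(N^{6\beta k^2})=O(N^{\delta/2}).$$

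This proves part 2. ∎

### B.3 Theorem 3

Write $\pi_k=e^{-\mu}\mu^k/k!$. Choose $B\ge k$ so that $\zeta=\mu^2/B$ satisfies $7\zeta<\pi_k-\varepsilon$. Suppose that the stated decoder exists.

**Rounding Recovers the Secret.** The probability that some block contains two infections is at most $\zeta$. The event $E$ that $S$ is spread therefore has probability at least $\pi_k-\zeta-o(1)$.

Let $\hat S$ be the estimator of Theorem 2, and let $\hat E$ be the event that exactly $k$ block pools are read as positive. Then

$$\Pr[E\setminus\hat E]=o(1),\qquad \Pr[E,\ \hat S\ne S]=o(1),\qquad \Pr[\hat E,\ \hat S\ne S]\le\zeta+o(1).$$

We may regard the labels as part of $\mathcal D$, since conditioning on them does not change the posterior. By Markov's inequality,

$$\Pr\big[\hat E,\ \Pr[S\ne\hat S\mid\mathcal D,T]>1/6\big]\le6\zeta+o(1).$$

If $\hat S$ has posterior probability at least $5/6$ and the decoder does not fail, rounding its estimates at $1/2$ gives $\hat S$. So with probability at least $\pi_k-\varepsilon-7\zeta-o(1)$, the event $E$ holds and rounding gives $S$. Conditional on $E$, rounding thus succeeds with probability at least some constant $\alpha>0$.

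**Solving Planted Instances.** Consider $k$ uniform lists whose target is the sum of one uniformly chosen element from each. Assign the lists to $k$ random distinct blocks. Use their elements as the lowest $k\ell$ bits of those patients' labels, and draw all other label bits uniformly. The design and the planted solution now have exactly the law of $(\mathcal D,S)$ given $E$.

Use the target to form the list in part 2 of Theorem 2. For each vector on it, simulate the test noise, run the decoder, round, and check whether the result solves the instance. The correct noiseless outcome is on the list w.h.p., so this succeeds with probability at least $\alpha-o(1)$. The total time is $O(N^{\lceil k/2\rceil-\delta/2})$.

**Removing the Planting.** For a uniform target, let $Z$ count the solutions. The events that two distinct tuples are solutions are independent, so $\mathbb EZ=1$ and $\mathbb EZ^2\le2$. The planted law has density $Z$ with respect to the uniform law. By Cauchy–Schwarz,

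$$\alpha-o(1)\le\mathbb E[Z\,\mathbf 1_{\rm success}]\le\sqrt{2\Pr[\text{success}]}.$$

This contradicts Hypothesis A. ∎

### B.4 Theorem 4

**Parameters.** Put $\alpha=10^{-4}$ and $C=10^9$, and take $\gamma$ from Hypothesis B. Choose a positive rational $\eta\le\min\{\alpha/40,\gamma/(60C)\}$, and choose $s$ with $2^{1-s}\le\eta$.

Since $1\le h\kappa p\le h\eta$, we have

$$\rho=h\kappa p(1-p)^{h\kappa-1}\ge\rho_0:=e^{-2h\eta}.$$

This bound depends on neither $\Delta$ nor $p$. For large $\nu$ we have $\omega\le2\nu/\rho_0$, and the second moment of a window's degree is bounded in terms of $C$ and $\rho_0$.

The number of dropped edges is at most $\sum_a(\deg a-\Delta)^+$, where $a$ ranges over windows. Since $(\deg a-\Delta)^+\le(\deg a)^2/\Delta$, we can choose $\Delta$, independently of $p$, so that this sum has mean at most $\eta\nu/2$. Changing one edge changes the sum by at most three. By the bounded differences inequality, w.h.p. at most $\eta\nu$ edges are dropped.

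This fixes $\Omega$ and $p_0$. Each pool has at most $3h\eta/p$ patients, and each patient is in at most $4\Delta sh^3+1$ pools. There are $O(\omega)=O(np)$ pools, with a constant independent of $p$. This proves part 1.

**Counting Windows and Edges.** A window is free of infection with probability $\rho(1-p)/(h\kappa p)\le\eta\rho$. If $X\sim\mathrm{Bin}(\kappa,p)$, then $\Pr[X=1]\ge\kappa p/2$ and $\mathbb E[X(X-1)]\le(\kappa p)^2$. Hence

$$\frac{\Pr[X\ge2]}{\Pr[X=1]}\le\eta,\qquad \frac{\mathbb E[X\mathbf 1_{X\ge2}]}{\Pr[X=1]}\le2\eta.$$

It follows that a window is bad with probability at most $2\eta\rho$. The expected total number of infections in bad windows is at most $2\eta\rho\omega$.

Call the first $\nu$ proper windows the *core*. By independence of the windows, and then of the edges, the following hold w.h.p.

- (a) There are between $\nu$ and $(1+2\eta)\nu$ proper windows.
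- (b) There are at most $3\eta\nu$ bad windows, containing at most $3\eta\nu$ infections.
- (c) Between $C\nu/4$ and $C\nu$ edges lie inside the core.
- (d) At most $9C\eta\nu$ other edges avoid all silent windows.

For (d), the conditional mean given the window types is at most $(1+o(1))\frac{C\nu}{2}\big((1+5\eta)^3-1\big)\le8C\eta\nu$ whenever (a) and (b) hold.

**The Core Equations.** Let $x\in\{0,1\}^\nu$ be the hidden bits of the infected patients in the core. Each core edge defines an equation whose right-hand side is the XOR of its three contributions. For dropped edges, supply an independent noise bit that equals one with probability $1/4$. Given their number, these equations have exactly the distribution in Hypothesis B.

A vector $y$ at distance $\theta\nu$ from $x$ satisfies each equation with probability $g(\theta)+O(1/\nu)$, where

$$g(\theta)=\tfrac12+\tfrac14(1-2\theta)^3,\qquad \theta/3\le\tfrac34-g(\theta)\le3\theta/2. \tag{1}$$

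Let $\mathrm{score}(y)$ be the fraction of core equations that $y$ satisfies. Given (c), Hoeffding's inequality and a union bound show that, except with probability $2^{\nu+1}e^{-\alpha^2C\nu/8}=o(1)$,

$$|\mathrm{score}(y)-g(\theta)|\le\alpha\quad\text{for all }y. \tag{2}$$

**What an Edge Reveals.** If an edge contains a silent window, all its pools are positive.

If its three windows are proper, arrange the infected patients' shares in a $3\times s$ matrix. An even column produces no negative pool. An odd column produces exactly one, which identifies that column and the three infected cells. The parity of the number of odd columns is the XOR of the contributions.

**Lemma 2.** *Take a uniform binary $3\times s$ matrix with prescribed row parities, whose XOR is $b$. Its vector of column parities is uniform among the vectors of parity $b$. Conditional on any such vector other than all ones, the odd columns are independent uniform odd triples.*

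*Proof.* The column-parity vector is the XOR of the three independent rows, which gives the first claim. For the second, fix one even column. Every choice of the other columns with their prescribed parities has exactly one completion with the prescribed row parities. The completing column is automatically even. So the other columns are independent and uniform subject to their parities. ∎

**Marginals Recover Most of $x$.** Call a window *apparent* if exactly one of its cells tests positive. For every retained edge between apparent windows, read an equation whose right-hand side is the parity of the number of positions with a negative pool. Let $\hat x$ be an assignment to the apparent windows that satisfies the most such equations. It is a function of $(\mathcal D,T)$, and we use it only in the analysis.

W.h.p., this system omits at most $\eta\nu$ core equations and adds at most $9C\eta\nu$ others. By (c), the restriction of $\hat x$ to the core has score at least $\mathrm{score}(x)-40\eta$. By (1) and (2), it is within distance $9\alpha\nu$ of $x$.

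Let $Y$ count the infected patients in apparent windows whose hidden bit disagrees with $\hat x$. By (a) and (b), w.h.p. $Y\le(9\alpha+5\eta)\nu\le9.2\alpha\nu$. We always have $Y\le n=O(\nu)$, because $p$ is fixed. Markov's inequality, applied to the conditional probability of the exceptional event, gives

$$\mathbb E[Y\mid\mathcal D,T]\le10\alpha\nu\quad\text{w.h.p.} \tag{3}$$

For an apparent window $a$, let $M_{a,j}$ be the sum of the posterior marginals of its patients with hidden bit $j$. Then

$$M_{a,0}+M_{a,1}\ge1,\qquad \sum_aM_{a,1-\hat x_a}=\mathbb E[Y\mid\mathcal D,T].$$

Round a decoder's output by choosing, in each core window, the bit with the larger estimated sum. Suppose all its estimates are within a factor of two. The chosen bit can then differ from $\hat x_a$ only if $M_{a,1-\hat x_a}\ge M_{a,\hat x_a}/4$, which forces $M_{a,1-\hat x_a}\ge1/5$. By (3), this happens in at most $50\alpha\nu$ windows. Outside an event of probability $o(1)$, a successful decoder therefore gives a vector within distance $60\alpha\nu$ of $x$.

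**The Reduction.** Take an instance of Hypothesis B. Sample the type of every window, the infected cell of every core window, and all infections outside the core. Sample the edges, and replace the core edges, in order, by triples from the instance. Abort if there are too few proper windows or too many core edges, which has probability $o(1)$.

The replacement preserves the distribution of the design. We regard the unknown assignment as the core's hidden bits, and the supplied right-hand sides as those of the core equations.

The cell results are known, as are the results of all edges containing a silent window. For each retained core edge, sample its column parities using its right-hand side. Unless they are all ones, Lemma 2 lets us sample all results of that edge without knowing $x$. Different edges use different ports, so these samples are conditionally independent.

Each retained core edge gives all ones with probability at most $2^{1-s}\le\eta$. There are $(1+o(1))C\nu/2$ core edges w.h.p., so at most $C\eta\nu$ do so. Together with (d), this leaves at most $10C\eta\nu$ unresolved edges. They involve at most $30C\eta\nu\le\gamma\nu/2$ core windows; abort if there are more.

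Enumerate the hidden bits of these windows. For each guess, complete the outcome as follows.

- On an unresolved core edge, the guess and the right-hand side determine the noise bit, and hence all three contributions. Sample the share matrix given its row and column parities.
- On any other unresolved edge, sample the ports of its core windows afresh. All other relevant infections are already known.

Run the decoder on each completed outcome, round its estimates, and return the rounded vector with the highest score.

For the correct guess, the design and outcome have the law of the testing model, jointly with $x$ and the core equations. Suppose the decoder succeeds with probability $\sigma_\nu$. With probability at least $\sigma_\nu-o(1)$, (2) holds and some candidate is within distance $60\alpha\nu$ of $x$. By (1) and (2), the relative distance $\theta$ of the returned vector then satisfies

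$$\theta/3\le\tfrac32(60\alpha)+2\alpha,$$

so $\theta\le276\alpha<1/10$.

Finally, $np\le h\eta\omega\le2h\eta\nu/\rho_0$. Set $c=\gamma\rho_0/(8h\eta)$, which is independent of $p$. The reduction takes time

$$2^{\gamma\nu/2}\,2^{cnp}\,\mathrm{poly}(\nu)\le2^{\gamma\nu}$$

for large $\nu$. Hypothesis B forces $\sigma_\nu=o(1)$, which proves part 2. ∎
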